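# A Deterministic Characterization of the Perturbations for Which SPSA Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Chong characterized convergence of simultaneous perturbation stochastic approximation by a condition that involves the gradients along the run, which they assumed bounded. We remove this assumption and give a criterion on the perturbations alone. Call a perturbation sequence admissible if, for every objective and initial point, convergence is equivalent to the Kushner–Clark condition on the noise. We define an explicit number $\mu$ and prove that a sequence is admissible together with all uniformly nearby sequences if and only if $\mu>0$. The same inequality characterizes admissibility itself for every sequence that has a mean, and for almost every coordinate scaling of an arbitrary sequence.

## 1. Introduction

The simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall [15] minimizes a function $L$ on $\mathbb R^p$ using two measurements per iteration. It estimates the derivative of $L$ along a perturbation $d_n$ and moves along the vector $r_n$ of reciprocals of the entries of $d_n$. The gradient $f=\nabla L$ therefore enters the update through the matrix $r_nd_n^T$.

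In [16, Theorem 2], Wang and Chong assume that $\{f(x_n)\}$ is bounded. They prove that the iterates $x_n$ converge to the minimizer if and only if both the scaled noise and $\{(r_nd_n^T-I)f(x_n)\}$ satisfy the Kushner–Clark condition. Their paper [17] treats more general directions. As they observe, the second condition depends on the run and cannot be checked in advance.

The checkable conditions on perturbations that we know of are sufficient ones. Chen, Duncan and Pasik-Duncan [8] use independent perturbations and obtain stability by truncating the iterates. The deterministic constructions in [3, 7, 14, 19] make $r_nd_n^T$ average to a multiple of the identity over a cycle. Lauand and Meyn [10] prove stability and convergence of a one-measurement algorithm with Markovian directions $r_n=d_n$ of arbitrary positive definite covariance.

In this paper we ask which bounded sequences make the noise condition alone equivalent to convergence. We assume no periodicity, stationarity or unbiasedness. The answer is expressed by a margin $\mu$, the asymptotically smallest eigenvalue of the symmetrized local averages of $r_nd_n^T$.

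- If $\mu>0$, the noise condition is necessary and sufficient for convergence. No boundedness of the iterates or gradients is assumed, and the class of objectives is larger than in [16].
- If $\mu<0$, there is a convex objective on which a vanishing noise prevents convergence.
- For SPSA, $\mu>0$ is the exact criterion for admissibility that survives small changes of the perturbations. It is also exact, with no robustness requirement, for all sequences with a mean and for almost all scalings of any sequence.

For a sequence with a mean and a bounded run, sufficiency follows from the usual differential equation method. The main contribution is the converse. We also show that the classical requirement that $r_nd_n^T$ average to $I$ is equivalent to admissibility under *every* scaling.

## 2. Stochastic Approximation with General Perturbations

Let $L:\mathbb R^p\to\mathbb R$. The assumptions of [16] are as follows.

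**(A1)** $f=\nabla L$ exists and is uniformly continuous.

**(A2)** There is $x^*$ with $f(x^*)=0$ such that, for each $\delta>0$, some $h_\delta>0$ satisfies $f(x)^T(x-x^*)\ge h_\delta\|x-x^*\|$ whenever $\|x-x^*\|\ge\delta$.

Our convergence results need only (A1) and the following condition.

**(A2′)** There is $x^*$ such that, for each $\delta>0$,
$$\inf_{\|x-x^*\|\ge\delta}\|f(x)\|>0,\qquad \inf_{\|x-x^*\|\ge\delta}L(x)>L(x^*).$$

Integration along rays shows that (A2) implies (A2′). Unlike (A2), condition (A2′) does not force the sublevel sets to be star-shaped. All our counterexamples satisfy (A2), so the characterizations hold for either class.

Fix positive sequences with $a_n\to0$, $\sum a_n=\infty$ and $c_n\to0$. A *design* is a bounded sequence of pairs $(d_n,r_n)$ in $\mathbb R^p\times\mathbb R^p$. It is an *SPSA design* if $r_n^i=1/d_n^i$ for all $i$. It is a *random directions (RDSA) design* if $r_n=d_n$. The algorithm is
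$$x_{n+1}=x_n-a_n\frac{y_n^+-y_n^-}{2c_n}r_n,\qquad y_n^\pm=L(x_n\pm c_nd_n)+e_n^\pm, \tag{1}$$
where $e_n^\pm$ are arbitrary real numbers. Put
$$M_n=r_nd_n^T,\qquad \xi_n=\frac{e_n^--e_n^+}{2c_n},\qquad D_n(x)=\frac{L(x+c_nd_n)-L(x-c_nd_n)}{2c_n}.$$
Let $B$ bound $\|d_n\|$, $\|r_n\|$ and $\|M_n\|$, and let $\omega$ be the modulus of continuity of $f$. The mean value theorem gives
$$\sup_x|D_n(x)-d_n^Tf(x)|\le B\omega(Bc_n)\to0. \tag{2}$$
Thus (1) takes the form
$$x_{n+1}=x_n-a_nM_nf(x_n)+a_nw_n, \tag{3}$$
with $w_n-\xi_nr_n\to0$.

By subdividing segments, we also obtain from (A1) that for every $\epsilon>0$ there is $K_\epsilon$ with
$$\|f(x)-f(x')\|\le\epsilon+K_\epsilon\|x-x'\|\quad\text{for all }x,x'. \tag{4}$$

## 3. Convergence of Robbins–Monro Algorithms with Matrix Gains

In this section $\{M_n\}$ is any bounded sequence of $p\times p$ matrices. Let $t_n=\sum_{k<n}a_k$ and $m(n,T)=\max\{k:a_n+\dots+a_k\le T\}$.

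**Definition 1.** A sequence $\{w_n\}$ of vectors or matrices is *negligible* if, for some (equivalently, every) $T>0$,
$$\lim_{n\to\infty}\ \max_{n\le k\le m(n,T)}\Big\|\sum_{i=n}^ka_iw_i\Big\|=0.$$

This is the Kushner–Clark condition [9], called (C1) in [16]. Negligible sequences form a vector space containing all null sequences.

For a square matrix $N$, write $\lambda(N)=\min_{\|v\|=1}v^TNv$. This is the smallest eigenvalue of $(N+N^T)/2$.

**Definition 2.** The *excitation* $\kappa$ and the *margin* $\mu$ of $\{M_n\}$ are
$$\kappa(T)=\liminf_{n\to\infty}\lambda\Big(\sum_{k=n}^{m(n,T)}a_kM_k\Big),\qquad \mu=\inf_{T>0}\frac{\kappa(T)}{T}. \tag{5}$$
The sequence has *mean* $A$ if $\{M_n-A\}$ is negligible. In that case $\mu=\lambda(A)$.

Set $M(t)=M_n$ on $[t_n,t_{n+1})$. Since $a_n\to0$,
$$\kappa(T)=\liminf_{s\to\infty}\lambda\Big(\int_s^{s+T}M(t)\,dt\Big).$$

We use limiting equations, as in [1, 4]. A *limit gain* is a weak-$*$ limit $A(\cdot)$ in $L^\infty[0,\infty)$ of shifts $M(s_j+\cdot)$ with $s_j\to\infty$. Every such sequence of shifts has a convergent subsequence, and a forward shift of a limit gain is again a limit gain. If $M(s_j+\cdot)\to A$ weak-$*$ and continuous functions $\phi_j$ converge uniformly to $\phi$ on $[0,T]$, then
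$$\int_0^tM(s_j+s)\phi_j(s)\,ds\to\int_0^tA(s)\phi(s)\,ds\quad\text{uniformly on }[0,T]. \tag{6}$$
Indeed, the integrals converge pointwise and are uniformly Lipschitz in $t$.

**Lemma 1.**

(a) *Every limit gain satisfies $\lambda(\int_t^{t+T}A)\ge\kappa(T)$ for all $t,T$, and $\lambda(A(t))\ge\mu$ almost everywhere.*

(b) *If $\mu<0$, there are a limit gain $A$ and a matrix $A_0$ with $\lambda(A_0)<0$ and $\int_0^t\|A(s)-A_0\|\,ds=o(t)$ as $t\downarrow0$.*

(c) *The sequence has mean $A_0$ if and only if the constant $A_0$ is its only limit gain.*

*Proof.* The first inequality in (a) follows from (6). Dividing it by $T$ and letting $T\downarrow0$ at Lebesgue points gives the second.

For (b), choose $T$ with $\kappa(T)<0$ and shifts that attain the lower limit. A resulting limit gain satisfies $\int_0^Tv^TAv<0$ for some $v$. Shift it to a Lebesgue point at which $v^TAv<0$.

Part (c) follows from (6) with constant $\phi_j$, together with subsequential compactness. □

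After finitely many indices are discarded, the rest can be split into consecutive intervals $J$ with $T\le\sum_{k\in J}a_k\le2T$. We call these *$T$-blocks*. The next lemma is a form of the decomposition condition in [18].

**Lemma 2.** *If $\{w_n\}$ is negligible, then $a_nw_n=a_n\bar w_n+u_{n+1}-u_n$ for large $n$, where $\bar w_n\to0$ and $u_n\to0$.*

*Proof.* On each $1$-block, let $\bar w_n$ be the $a$-weighted average of $w$ over that block. Let $u_n$ be the sum of $a_k(w_k-\bar w_k)$ over the indices $k<n$ of the block. The sum over a full block is zero, so the identity holds. Both sequences tend to zero by Definition 1. □

The following proof rescales the iterates in the manner of Borkar and Meyn [5], but by the size of the gradient.

**Theorem 1.** *Suppose that (A1) and (A2′) hold, and that either*

(i) *$\mu>0$, or*

(ii) *every $M_n$ is symmetric positive semidefinite and $\kappa(T)>0$ for some $T$.*

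*Then a sequence satisfying (3) converges to $x^*$ if and only if $\{w_n\}$ is negligible.*

*Proof.* ($\Longrightarrow$) We have $f(x_n)\to f(x^*)=0$ and
$$\sum_{i=n}^ka_iw_i=x_{k+1}-x_n+\sum_{i=n}^ka_iM_if(x_i).$$

($\Longleftarrow$) Take $T$ as in (ii), or $T=1$ in case (i).

*Step 1: interpolation.* Apply Lemma 2. Let $X(t)$ be piecewise linear with $X(t_n)=x_n-u_n$, and put
$$g(t)=f(X(t)),\qquad V(t)=L(X(t))-L(x^*).$$
On $(t_n,t_{n+1})$ we have $\dot X=-M_nf(x_n)+\bar w_n$. Hence $\|X(t)-x_n\|=o(1+\|f(x_n)\|)$ there. Since $\epsilon$ in (4) is arbitrary, $\|g(t)-f(x_n)\|=o(1+\|f(x_n)\|)$ as well. Therefore
$$\dot X(t)=-M(t)g(t)+o(1+\|g(t)\|)\qquad(t\to\infty). \tag{7}$$

*Step 2: rescaling.* Given $s_j\to\infty$, let $G_j=1+\|g(s_j)\|$. On $[0,T]$ define
$$\zeta_j(t)=\frac{X(s_j+t)-X(s_j)}{G_j},\qquad \gamma_j(t)=\frac{g(s_j+t)}{G_j}.$$
As $G_j\ge1$, (4) gives
$$\|\gamma_j(t)-\gamma_j(t')\|\le\epsilon+K_\epsilon\|\zeta_j(t)-\zeta_j(t')\|. \tag{8}$$
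In particular $\|\gamma_j\|\le2+K_1\|\zeta_j\|$. By (7), $\|\dot\zeta_j\|\le(B+1)(1+\|\gamma_j\|)$ for large $j$. Gronwall's inequality shows that the $\zeta_j$ are uniformly bounded and uniformly Lipschitz. By (8), the $\gamma_j$ are bounded and equicontinuous.

Pass to a subsequence along which $\zeta_j\to\zeta$ and $\gamma_j\to\gamma$ uniformly, and $M(s_j+\cdot)\to A$ weak-$*$. Then $\zeta(t)=-\int_0^tA\gamma$, and
$$\frac{V(s_j+T)-V(s_j)}{G_j^2}=\int_0^T\gamma_j^T\dot\zeta_j\ \longrightarrow\ -\mathcal E,\qquad \mathcal E=\int_0^T\gamma^TA\gamma\ge0. \tag{9}$$

We claim that $\mathcal E=0$ implies $\gamma(0)=0$. In case (i) this follows from Lemma 1(a) and the continuity of $\gamma$. In case (ii), $A$ is symmetric positive semidefinite almost everywhere, so $\mathcal E=0$ gives $A\gamma=0$ and $\zeta=0$. By (8), $\gamma$ is then constant, and $0=\mathcal E\ge\kappa(T)\|\gamma(0)\|^2$.

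*Step 3: descent.* Fix $\eta>0$. We show that there are $c>0$ and $s_0$ with
$$V(s+T)\le\max\{V(s)-c,\eta\}\qquad(s\ge s_0). \tag{10}$$
Otherwise there are $s_j\to\infty$ with $V(s_j+T)>V(s_j)-1/j$ and $V(s_j+T)>\eta$. Apply Step 2. The first inequality forces $\mathcal E=0$, so $g(s_j)\to0$ and $G_j\to1$. By (A2′), $X(s_j)\to x^*$, and so $V(s_j)\to0$. Now (9) gives $V(s_j+T)\to0$, a contradiction.

Since $V$ is bounded on $[s_0,s_0+T]$, iterating (10) gives $\limsup V\le\eta$. Thus $V\to0$. By (A2′), $X(t)\to x^*$, and hence $x_n\to x^*$. □

Taking the gain to be $I$ and moving $(r_nd_n^T-I)f(x_n)$ into $w_n$ shows that [16, Theorem 2] holds under (A2′) and without boundedness of $\{f(x_n)\}$. We next remove its dependence on the run.

## 4. Convergence of SPSA

The margin and mean of a design are those of $\{r_nd_n^T\}$.

**Definition 3.** A design is *admissible* if, for every $L$ satisfying (A1) and (A2′), every $x_1$ and every noise sequence, algorithm (1) satisfies
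$$x_n\to x^*\iff\{\xi_nr_n\}\text{ is negligible}.$$
An SPSA design is *robustly admissible* if, for some $\epsilon>0$, all SPSA designs with $\sup_n\|d_n'-d_n\|\le\epsilon$ are admissible.

To disprove admissibility we may use only measurement noise, which acts along $r_n$. We do this as follows. Given a vector $g_n$, choose $\xi_n=D_n(x_n)-d_n^Tg_n$. By (1) and (2),
$$x_{n+1}=x_n-a_nM_ng_n,\qquad |\xi_n|\le B\omega(Bc_n)+B\|f(x_n)-g_n\|. \tag{11}$$
We call this *steering with $g_n$*.

**Lemma 3.** *Let $L$ satisfy (A1) and (A2) with $x^*=0$, and let $\rho>0$. Suppose that for each $\epsilon>0$ there are a limit gain $A$ and a solution of $\dot z=-A(t)f(z)$ on an interval $[\sigma,\tau]$ with $\|z(\sigma)\|\le\epsilon$ and $\|z(\tau)\|\ge\rho$. Then for every $x_1$ there is a noise with $\xi_n\to0$ and $x_n\not\to0$.*

*Proof.* Fix $x_1$. We may assume that every finitely supported noise gives $x_n\to0$, since otherwise we are done.

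We define the noise in stages. At the start of stage $j$, finitely many terms have been fixed. Take $A,z,\sigma,\tau$ for $\epsilon=1/j$, and let $M(s_i+\cdot)\to A$. Let $n_i$ and $n_i'$ be the first and last indices with $t_n\in[s_i+\sigma,s_i+\tau]$.

For large $i$, continue with zero noise up to $n_i$, and steer with $g_n=f(z(t_n-s_i))$ for $n_i\le n<n_i'$. By our assumption, $x_{n_i}\to0$ as $i\to\infty$. By (11), (6) and uniform continuity of $f\circ z$,
$$x_n-x_{n_i}=-\int_\sigma^{t_n-s_i}A(t)f(z(t))\,dt+o(1)=z(t_n-s_i)-z(\sigma)+o(1),$$
uniformly for $n_i\le n\le n_i'$.

Fix $i$ so large that $\|x_n-z(t_n-s_i)\|\le2/j$ on this range, and end the stage at $n_i'$. Throughout the stage $|\xi_n|\le B\omega(Bc_n)+B\omega(2/j)$, and at its end $\|x_{n_i'}\|\ge\rho-2/j$. The stages together give the required noise. □

The choice of $P$ in the next lemma comes from the theory of $H$-stable matrices [6, 13], which concerns constant gains. Here the gain may be unfavorable only for a short time. We therefore choose an objective for which trajectories can leave the minimizer in finite time, and use a Chetaev function.

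**Lemma 4.** *Suppose that $\mu<0$ and $1<q<2$. There is a symmetric positive definite $P$ such that*
$$L(x)=\tfrac1q(x^TPx)^{q/2} \tag{12}$$
*satisfies the hypotheses of Lemma 3. If the design has a mean, $q=2$ is also allowed.*

*Proof.* Take $A$ and $A_0$ from Lemma 1(b). Choose $v$ with $v^TA_0v<0$ and put $u=-A_0v$, so that $u^Tv>0$. The matrix
$$P=\frac{vv^T}{u^Tv}+I-\frac{uu^T}{\|u\|^2}$$
is positive definite and $Pu=v$. Hence $H=-A_0P$ satisfies $Hu=u$.

The gradient $f(x)=(x^TPx)^{q/2-1}Px$ is homogeneous of degree $q-1$ and smooth away from $0$, so it is globally Hölder continuous. Also $f(x)^Tx=(x^TPx)^{q/2}$. Thus (A1) and (A2) hold.

If the design has a mean and $q=2$, then $A\equiv A_0$. In this case $z(t)=e^{t-\tau}u$ on $[0,\tau]$, with $\tau$ large, is the required solution.

Now let $q<2$. Choose $\alpha\in(0,1)$ so that $2\alpha$ is not a sum of two eigenvalues of $H$. The Lyapunov equation
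$$H^TQ+QH=2\alpha Q+I$$
has a unique solution $Q$, which is symmetric. It satisfies $2(1-\alpha)u^TQu=\|u\|^2>0$. Rescale $u$, keeping $P$ fixed, so that $u^TQu=1$. Put $\beta=1/(2-q)$, so that $\beta q=2\beta-1$.

For $0<\sigma<1$, let $z$ be a Carathéodory solution of $\dot z=-A(t)f(z)$ on $[\sigma,1]$ with $z(\sigma)=\sigma^\beta u$. It exists because $f$ is continuous and grows sublinearly. The positive constants $C_i$ below do not depend on $\sigma$.

Since $\|\dot z\|\le C_0\|z\|^{q-1}$, the derivative of $\|z\|^{2-q}$ is bounded wherever $z\ne0$. Hence $\|z(t)\|\le C_1t^\beta$. Let $U=z^TQz$ and $\eta(t)=\|A(t)-A_0\|$. Almost everywhere on $\{U>0\}$,
$$\begin{aligned}\dot U&=(z^TPz)^{q/2-1}(2\alpha U+\|z\|^2)-2z^TQ(A-A_0)f(z)\\&\ge C_2U^{q/2}-C_3\eta(t)t^{2\beta-1}.\end{aligned} \tag{13}$$

As $q<2$, we can choose $b\in(0,1/2]$ with $C_2b^{q/2}\ge4\beta b$. Then choose $\tau\in(0,1]$ with $C_3\int_0^t\eta\le bt/2$ for all $t\le\tau$.

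For $\sigma<\tau$, we claim that $U(t)>bt^{2\beta}$ on $[\sigma,\tau]$. Initially $U(\sigma)=\sigma^{2\beta}\ge2b\sigma^{2\beta}$. At a first time $t$ of equality, integrating (13) would give
$$U(t)\ge2b\sigma^{2\beta}+2b(t^{2\beta}-\sigma^{2\beta})-\tfrac b2t^{2\beta}=\tfrac{3b}2t^{2\beta},$$
a contradiction. Thus $\|z(\tau)\|^2\ge b\tau^{2\beta}/\|Q\|$ for every $\sigma<\tau$, while $z(\sigma)\to0$ as $\sigma\downarrow0$. □

When the margin is zero, a different mechanism is needed. We construct an oscillator whose damping saturates, so that an ever smaller input sustains ever larger oscillations. A related sensitivity of saturated integrators appears in [11].

**Lemma 5.** *Suppose that the design has an invertible mean $A$ with $\lambda(A)=0$. There is a convex $L$ with Lipschitz gradient, satisfying (A2), such that for every $x_1$ some noise with $\xi_n\to0$ makes $\{x_n\}$ unbounded.*

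*Proof. Step 1: the objective.* Choose $v\ne0$ with $(A+A^T)v=0$. Put
$$\hat v=-Av/\|Av\|^2,\qquad \nu=\hat v^TA\hat v\ge0,\qquad s=\hat v^Tx,\qquad y=v^Tx.$$
At $x=Av$ we have $(s,y)=(-1,0)$, and at $x=A\hat v$ we have $(s,y)=(\nu,1)$. Thus $(s,y)$ are coordinates on the plane $E=\operatorname{span}(Av,A\hat v)$. Let $\Pi$ be the projection onto $\{s=y=0\}$ along $E$.

With $\varphi(s)=\max\{-1,\min\{s,1\}\}$, define
$$L(x)=\int_0^s\varphi+\tfrac12y^2+\tfrac12\|\Pi x\|^2.$$
This function is convex, has Lipschitz gradient, and is positive except at $0$. For $\|x\|\ge\delta$, convexity gives
$$f(x)^Tx\ge L(x)\ge\frac{\|x\|}{\delta}\min_{\|x'\|=\delta}L(x'),$$
so (A2) holds.

On $E$ we have $f=\varphi(s)\hat v+yv$. Consequently, a curve $z(t)$ in $E$ whose coordinates solve
$$\dot s=y-\nu\varphi(s),\qquad \dot y=-\varphi(s)+\epsilon(t) \tag{14}$$
satisfies $\dot z+Af(z)=O(|\epsilon(t)|)$.

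*Step 2: an unbounded curve with vanishing input.* Let $R_1=2\nu+4$, and let $R_k\to\infty$ with $R_{k+1}-R_k\in\{0,1\}$. We build a solution of (14) in passes. Pass $k$ begins when $s$ enters $[-1,1]$ with speed $R_k$. By symmetry, assume that $s=-1$ and $\dot s=R_k$.

Inside the interval take $\epsilon=0$, so that $\ddot s=-s-\nu\dot s$. As long as $\dot s\ge1$, we have $|d\dot s/ds|\le\nu+1$. The solution therefore reaches $s=1$ with a speed $\tilde R_k\ge2$ satisfying $|\tilde R_k-R_k|\le2\nu+2$.

For $s>1$ we have $\ddot s=-1+\epsilon$. Take $\epsilon=1-(\tilde R_k/R_{k+1})^2$ until $\dot s=0$, which occurs at $s=1+R_{k+1}^2/2$. Then take $\epsilon=0$. The solution returns to $s=1$ with speed $R_{k+1}$, and the next pass begins.

Each pass lasts at least one unit of time. During pass $k$ we have $\epsilon=O(1/R_k)$ and $|\dot s|+|y|=O(R_k)$. Hence $z$ is unbounded and $\epsilon(t)\to0$. On $[0,t]$, the quantities $\|\dot z\|$ and $\|f(z)\|$ and the Lipschitz constant of $f\circ z$ are at most
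$$\Lambda(t)=CR_{\lfloor t\rfloor+1},$$
where $C$ does not depend on the choice of $\{R_k\}$.

*Step 3: tracking.* Because $A$ is the mean,
$$\delta_n=a_n+\max_{n\le k\le m(n,1)}\Big\|\sum_{i=n}^ka_i(M_i-A)\Big\|\to0.$$
Let $R_k$ grow so slowly that $R_k\sup\{\delta_n:t_n\ge k-2\}\to0$. Then $\delta_n\Lambda(t_n+1)\to0$.

Put $z_n=z(t_n)$ and $\Delta_n=x_n-z_n$, and steer with $g_n=f(z_n)+A^{-1}\Delta_n$. By (11),
$$\Delta_{n+1}=\Delta_n-a_nM_nA^{-1}\Delta_n-a_n(M_n-A)f(z_n)-a_n\Big[\frac{z_{n+1}-z_n}{a_n}+Af(z_n)\Big].$$
The bracket is $O(\sup_{t\ge t_n}|\epsilon(t)|+a_n\Lambda(t_n+1))$, which tends to zero. For $k\le m(n,1)$, summation by parts gives
$$\Big\|\sum_{i=n}^ka_i(M_i-A)f(z_i)\Big\|\le2\delta_n\Lambda(t_n+1)\to0.$$
So $\{(M_n-A)f(z_n)\}$ is negligible.

The gains $M_nA^{-1}$ have mean $I$. Theorem 1, applied to the objective $\|x\|^2/2$, gives $\Delta_n\to0$. By (11) and (A1), $\xi_n\to0$. Finally, $\|z(t)-z_n\|\le a_n\Lambda(t_n+1)\to0$ on $[t_n,t_{n+1}]$, so $\{z_n\}$ and $\{x_n\}$ are unbounded. □

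**Theorem 2.** *For every design the following hold.*

(a) *If $\mu>0$, the design is admissible.*

(b) *If $\mu<0$, it is not admissible. For each $q\in(1,2)$ there is an objective (12) such that, from every initial point, some noise with $\xi_n\to0$ prevents convergence to the minimizer.*

(c) *A design with mean $A$ is admissible if and only if $A+A^T$ is positive definite. If this fails, there is a convex counterexample with Lipschitz gradient.*

*Proof.* Part (a) follows from Theorem 1 and (3). Part (b) follows from Lemmas 3 and 4.

In (c), sufficiency is (a). If $\lambda(A)<0$, use Lemmas 3 and 4 with $q=2$. If $\lambda(A)=0$ and $A$ is invertible, use Lemma 5.

It remains to treat the case where $Av=0$ for some $v\ne0$. Take $L=\|x\|^2/2$, $x_1=v$ and $\xi_n=d_n^Tv$. Then $x_n=v$ for all $n$, although $\xi_nr_n=(M_n-A)v$ is negligible. □

For SPSA we can say more, because $M_n$ has unit diagonal. For $\theta\in\mathbb R^p$, let $S_\theta=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_p})$. The *scaled design* $(S_\theta d_n,S_\theta^{-1}r_n)$ is again an SPSA design, with gains $S_\theta^{-1}M_nS_\theta$. Denote its margin by $\mu(\theta)$.

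By (5), the margins of any two designs satisfy
$$|\mu-\mu'|\le\sup_n\|M_n-M_n'\|. \tag{15}$$
In particular $\mu(\theta)$ is continuous. Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors.

**Lemma 6.** *For every SPSA design, every $\theta$ and every $h>0$,*
$$\sum_{k=1}^p\big[\mu(\theta+h\mathbf e_k)+\mu(\theta-h\mathbf e_k)\big]\le(2p+\chi)\mu(\theta)-\chi,\qquad \chi=4(\cosh h-1). \tag{16}$$

*Proof.* Let $N=T^{-1}\int_s^{s+T}M$, which has unit diagonal. For a unit vector $v$, put
$$F(\theta)=v^TS_\theta^{-1}NS_\theta v=1+\sum_{i\ne j}v_iv_jN_{ij}e^{\theta_j-\theta_i}.$$
The second difference in coordinate $k$ multiplies the $(i,j)$ term by $2(\cosh h-1)$ if $k\in\{i,j\}$, and by zero otherwise. Therefore
$$\sum_k\big[F(\theta+h\mathbf e_k)+F(\theta-h\mathbf e_k)\big]=(2p+\chi)F(\theta)-\chi.$$
Choosing $v$ to minimize $F(\theta)$ gives
$$\sum_{k,\pm}\lambda\big(S_{\theta\pm h\mathbf e_k}^{-1}NS_{\theta\pm h\mathbf e_k}\big)\le(2p+\chi)\lambda(S_\theta^{-1}NS_\theta)-\chi.$$
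As $s\to\infty$, the lower limit of the left side is at least the left side of (16). Take the lower limit on the right, and then the infimum over $T$. □

The following is our main result.

**Theorem 3.** *Consider any SPSA design.*

(a) *It is robustly admissible if and only if $\mu>0$.*

(b) *There is a closed set $Z\subset\mathbb R^p$ of Lebesgue measure zero such that, for $\theta\notin Z$, the scaled design is admissible if and only if $\mu(\theta)>0$.*

(c) *The scaled design is admissible for every $\theta$ if and only if $\{r_nd_n^T-I\}$ is negligible.*

*Proof.* (a) The numbers $|d_n^i|$ are bounded above and away from zero. A uniformly small change of $d_n$ therefore causes a uniformly small change of $M_n$. If $\mu>0$, robust admissibility follows from (15) and Theorem 2(a).

Conversely, suppose the design is robustly admissible. For small $h$, the $2p$ scalings $\theta=\pm h\mathbf e_k$ are admissible. Their margins are nonnegative by Theorem 2(b). Now (16) gives $\mu\ge\chi/(2p+\chi)>0$.

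(b) Let $Z=\{\theta:\mu(\theta)=0\}$. This set is closed, and off it the assertion follows from Theorem 2. Suppose that $Z$ contains a compact set of positive measure. By continuity of translation in $L^1$, for small $h>0$ there is $\theta\in Z$ with all $2p$ points $\theta\pm h\mathbf e_k$ in $Z$. Then (16) reads $0\le-\chi$, which is false.

(c) If the mean is $I$, every scaled design has mean $I$ and is admissible.

Conversely, suppose all scaled designs are admissible, and let $A$ be a limit gain of the original design. Theorem 2(b) and Lemma 1(a) give $\lambda(S_\theta^{-1}A(t)S_\theta)\ge0$ for almost every $t$. Using rational $\theta$ and continuity, we can take the exceptional set of times independent of $\theta$. Since $A(t)$ has unit diagonal, the $2\times2$ principal minors of the symmetric part give
$$|A_{ij}(t)b+A_{ji}(t)/b|\le2\qquad\text{for all }b>0,\ i\ne j.$$
Letting $b\to\infty$ shows that $A(t)=I$. By Lemma 1(c), the design has mean $I$. □

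The criterion also applies to random perturbations that are biased and dependent. The proof uses a standard exponential estimate; compare [2].

**Proposition 1.** *Let a random design be adapted to $\{\mathcal F_n\}$ and bounded by a constant. Suppose that $\sum_ne^{-\epsilon/a_n}<\infty$ for every $\epsilon>0$, and that $\lambda(E[M_n\mid\mathcal F_{n-1}])\ge\mu_0$ for a constant $\mu_0>0$. Then the design is almost surely admissible.*

*Proof.* On a $1$-block $J$, consider the partial sums of one entry of $a_n(M_n-E[M_n\mid\mathcal F_{n-1}])$. By the maximal Azuma–Hoeffding inequality, the probability that one of them exceeds $\epsilon$ in absolute value is at most
$$2\exp\Big(-\frac{\epsilon^2}{16B^2\max_{n\in J}a_n}\Big).$$
These bounds are summable over the blocks. By the Borel–Cantelli lemma, $\{M_n-E[M_n\mid\mathcal F_{n-1}]\}$ is almost surely negligible. Hence $\mu\ge\mu_0$ almost surely, and Theorem 2(a) applies. □

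The exceptional event is the same for all objectives, initial points and noise sequences. The step-size assumption holds whenever $\sum a_n^q<\infty$ for some $q$.

## 5. Some Remarks on the Choice of Perturbations

Wang and Chong [16, Section 5] ask how SPSA compares with RDSA. Their discussion treats $r_nd_n^T$ as positive semidefinite. For an SPSA design with $p\ge2$, however,
$$\lambda(r_nd_n^T)=\tfrac12\big(p-\|r_n\|\,\|d_n\|\big),$$
which is negative unless all entries of $d_n$ have the same magnitude.

This affects convergence. Robust admissibility of SPSA requires $\kappa(T)/T$ to be bounded below by a positive constant on all time scales. For RDSA one time scale suffices, which is the persistent excitation condition familiar from linear adaptive systems [12]. Define robust admissibility of RDSA designs as in Definition 3, with nearby RDSA designs.

**Theorem 4.**

(a) *An RDSA design is robustly admissible if and only if $\kappa(T)>0$ for some $T$.*

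(b) *Let $r_n=d_n\in\{-1,1\}^p$, so that SPSA and RDSA coincide. Suppose that, for some $T_0$, the vectors $d_n,\dots,d_{m(n,T_0)}$ span $\mathbb R^p$ for all large $n$. Then the design is admissible if and only if $\kappa(T)>0$ for some $T$.*

*Proof.* Sufficiency follows from Theorem 1(ii), since $\kappa(T)>0$ persists under uniformly small changes of the directions.

Suppose that $\kappa\equiv0$. We first arrange that, on each sufficiently late $T_0$-block $J$, every unit vector $v$ has a representation
$$v=\sum_{k\in J}\beta_kd_k,\qquad \sum_{k\in J}|\beta_k|\le C, \tag{17}$$
with $C$ independent of $J$ and $v$.

In (b) this already holds, because there are finitely many bases of sign vectors. In (a), take $T_0=1$ and any $\epsilon>0$. In each late block, form a matrix from the first $p$ directions and raise all singular values below $\epsilon$ to $\epsilon$. This moves each direction by at most $\epsilon$ and gives (17). It leaves $\kappa$ unchanged because $a_n\to0$. It is enough to show that the resulting design is not admissible.

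Since $\kappa\equiv0$ and each $M_k$ is positive semidefinite, there are successive disjoint intervals $I_j$, each a union of $j$ blocks, and unit vectors $v_j$ such that
$$\sum_{k\in I_j}a_k(v_j^Td_k)^2\le j^{-2}.$$
On each block of $I_j$, represent $v_j$ by (17) and set $a_k\xi_k=\beta_k/j$. Set $\xi_k=0$ elsewhere. Then $\{\xi_kd_k\}$ is negligible.

If $x_n$ converged, for any objective satisfying (A1), then $D_k(x_k)$ would be bounded. By the Cauchy–Schwarz inequality, the increment of $v_j^Tx_n$ across $I_j$ would be
$$1-\sum_{k\in I_j}a_kD_k(x_k)v_j^Td_k=1+O(j^{-1/2}).$$
This contradicts convergence. □

For two examples, take $p=2$ and $d_n=(1,b\sigma_n)^T$, where $b>0$ and $\sigma_n=\pm1$. The SPSA gain is
$$M_n=\begin{bmatrix}1&b\sigma_n\\ \sigma_n/b&1\end{bmatrix}.$$

**Biased signs.** Suppose that $\{\sigma_n-4/5\}$ is negligible. The design has a mean $A\ne I$, and $\mu=1-\frac25(b+1/b)$. By Theorem 2(c), it is admissible exactly when $1/2<b<2$. At $b=2$, the matrix $AP$ has positive trace and determinant for every symmetric positive definite $P$. The averaged equation is thus exponentially stable for every positive definite quadratic objective. Nevertheless, Lemma 5 gives an unbounded run on a convex objective with vanishing noise.

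**Slowly alternating signs.** Let $\sigma_n=(-1)^{\lfloor t_n\rfloor}$. Then $\int_s^{s+2}M\to2I$, so the design is asymptotically unbiased over each cycle. Its margin, however, is $1-\frac12(b+1/b)$. SPSA is therefore inadmissible for every $b\ne1$, whereas RDSA with the same directions is admissible for every $b$ by Theorem 4(a). At $b=1$ the two algorithms coincide, so the SPSA design is admissible with $\mu=0$. Hence the exceptional set in Theorem 3(b) cannot be dropped.

## 6. Conclusion

We have replaced the run-dependent condition in the Wang–Chong theorem by a condition on the perturbations and step sizes alone, and removed the boundedness assumption on the gradients. Positivity of the margin characterizes robust admissibility of every SPSA design. It characterizes admissibility itself for every design with a mean and for almost every scaling of any SPSA design.

Two limits of these results should be noted. We have not classified admissibility without robustness for designs that have margin exactly zero, have no mean, and fall outside Theorems 1(ii) and 4(b). Also, as in [16], the noise ranges over all deterministic sequences, so the necessity statements do not assert failure under a particular law of independent noise.
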